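# Sparse Total Least Squares with Gaussian Coefficients and Noise: Agreement with Least Squares Below the Support Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse least squares (LS) and sparse total least squares (TLS) solutions of a noisy $m\times n$ system have been observed to share their support even when that support is wrong. We prove this for signals with $s\to\infty$ standard Gaussian coefficients, when the matrix and the right hand side carry independent Gaussian noise at the same entrywise level. For every dictionary with bounded restricted isometry bounds of order $2s$, with $n\ge 2s$ and $s\log(en/s)=O(m)$, the supports coincide with high probability if the signal-to-noise ratio satisfies $\mathrm{SNR}\gg s\log^2 n$. No lower bound on the coefficients is needed, and the condition is optimal over this class up to logarithmic factors. If moreover $\mathrm{SNR}\ll s^3/m$, the common support is wrong. For Gaussian dictionaries with $m\ge s\log^5 n$, $n$ polynomial in $s$ and SNR at least a fixed power of $s$, we find the limit of the probability of agreement explicitly. Its transition is at SNR of order $s^{3/2}m^{-1/2}\log n$. When $m\le s^{3-\delta}$, this is asymptotically half the number of decibels needed for support recovery.

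Keywords: Total least squares, sparse solutions, best subset selection, restricted isometry, phase transition

AMS classification: 15A06, 60B20, 62J05

## 1. Introduction

Suppose that a vector $x\in\mathbb R^n$ with $s$ nonzero elements must be found from a linear system whose two sides are both observed with errors:

$$\hat A=A+E\in\mathbb R^{m\times n},\qquad \hat b=Ax+f. \tag{1}$$

The sparse LS and sparse TLS problems are, respectively,

$$\min_{\|y\|_0\le s}\|\hat b-\hat Ay\|^2,\qquad \min_{\|y\|_0\le s}\frac{\|\hat b-\hat Ay\|^2}{1+\|y\|^2}. \tag{2}$$

We denote their optimal supports by $I_{LS}$ and $I_{TLS}$. The latter minimizes $\sigma_{\min}([\hat A_I\ \hat b])$ over the sets $I$ of $s$ columns.

Sparse TLS was proposed in a penalized form in [1]. Dumitrescu [2] studied the form (2) and asked when $I_{LS}=I_{TLS}$. When this holds, a sparse LS solution and one singular value decomposition solve the sparse TLS problem exactly. His sufficient condition requires a residual that is small compared with the smallest coefficient. His exhaustive searches showed something more: at moderate SNR, the two supports coincide with each other more often than with the support of $x$.

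The related literature does not explain this observation. Error bounds under matrix perturbations are given in [3, 4, 5], and probabilistic arguments for treating the perturbation as additive noise appear in [6]. Recovery of the true support is studied in [7] for orthogonal matching pursuit with a perturbed matrix, and in [8, 9, 10] for an exact matrix. Recovery theorems can show that two estimators agree only by showing that both are right. We are not aware of an earlier result on the agreement of the two optima in (2) throughout a regime where both are wrong.

We use the model of the simulations in [2]. The support $S$ of $x$ is fixed and its $s$ elements are independent $N(0,1)$. The entries of $E$ and $f$ are independent $N(0,\varsigma^2/m)$, and $\mathrm{SNR}=\varsigma^{-2}$.

We prove two results. Section 2 treats any deterministic dictionary with bounded restricted isometry bounds, with $n\ge2s$ and $s\log(en/s)=O(m)$. Theorem 4 shows that $I_{LS}=I_{TLS}$ with high probability if $\mathrm{SNR}\gg s\log^2n$. For comparison, in this model the condition of [2] needs an SNR of order $s^4$, and the LS support is not correct before the order $s^3/m$.

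Section 3 treats Gaussian dictionaries with $2s\le n\le s^{1/\delta}$, $m\ge s\log^5n$ and $\mathrm{SNR}\ge s^\delta$, for any fixed $\delta>0$. Theorem 8 gives the full asymptotic answer,

$$\mathbb P(I_{LS}=I_{TLS})=p(\kappa)+o(1),\qquad \kappa\asymp\frac{s^{3/2}\log n}{\sqrt m\;\mathrm{SNR}},$$

with explicit $\kappa$ and $p$, where $p(0)=1$ and $p(\infty)=0$. It also shows that Theorem 4 is optimal up to logarithms.

The main difficulty is that the optimal support is chosen by the noise and has many close competitors. We control them by changes of variables that increase the lead of the winner. This idea comes from isolation lemmas [11, 12], in particular from the injective proof in [13]. The summation over locally optimal supports in Section 3 is in the spirit of the counting of metastable states in spin glasses [14].

## 2. Can the LS and TLS solutions share a wrong support?

### 2.1. Assumptions and definitions

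All limits are taken as $s\to\infty$, and "whp" means with probability tending to one. We put

$$\ell=\log n,\qquad \bar\sigma=\varsigma\sqrt{s/m}.$$

A *support* is a set of $s$ indices. The projection on $\mathrm{Im}A_I$ is $P_I$, and $P_I^\perp=1-P_I$. A scalar added to a matrix stands for a multiple of the identity. The positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions.

We use the standard Gaussian, $\chi^2$ and binomial tail bounds. We also use the fact that the singular values of a $q\times q'$ standard Gaussian matrix, $q\ge q'$, lie within $\sqrt{q'}+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ [15]. Finally, if independent nonnegative variables have densities whose sum is at most $\Lambda$, a union bound gives

$$\mathbb P\Big(\text{for some }j,\text{ the }j\text{-th smallest is below }\frac{j}{\omega\Lambda}\Big)\le\sum_{j\ge1}(e/\omega)^j. \tag{3}$$

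Both problems (2) belong to one family. Let

$$F_\lambda(y)=\|\hat b-\hat Ay\|^2-\lambda\|y\|^2,$$

and let $F_\lambda(I)$ be its minimum over the vectors supported on $I$. Suppose that $\lambda<\sigma^2_{\min}(\hat A_I)$ for all supports $I$. A Schur complement shows that $\sigma_{\min}^2([\hat A_I\ \hat b])-\lambda$ has the sign of $F_\lambda(I)-\lambda$. So, a support whose TLS value is $\lambda$ is TLS optimal if and only if it minimizes $F_\lambda$. The LS support minimizes $F_0$.

Let $F$ be a quadratic with Hessian $2H$, let $y$ be its minimizer on $I$, and put $e=-\nabla F(y)/2$, so that $e_I=0$. For another support $I'$ we always write $D=I\setminus I'$ and $N=I'\setminus I$. Then

$$F(I')-F(I)=\min\{\Delta^\top H\Delta-2e_N^\top\Delta_N:\ \mathrm{supp}\,\Delta\subset I\cup I',\ \Delta_D=-y_D\}. \tag{4}$$

In the rest of this section $A$ is deterministic. We assume that, for fixed $0<\alpha_1\le\alpha_2$,

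$$\alpha_1\|y\|^2\le\|Ay\|^2\le\alpha_2\|y\|^2\ \text{ if }\|y\|_0\le2s,\qquad n\ge2s,\qquad s\log(en/s)=O(m), \tag{5}$$

and that

$$\varepsilon_0:=\varsigma^2s\ell^2\to0. \tag{6}$$

The ratio $\alpha_2/\alpha_1$ need not be close to 1. We put $\omega=\varepsilon_0^{-1/4}$ and $d_0=C_0\,\omega s\bar\sigma\sqrt\ell$, with $C_0$ a large constant. Since $\bar\sigma\le\varsigma$, we have

$$d_0^2\ell=o(s),\qquad \omega\varsigma d_0\ell\to0. \tag{7}$$

We compare both problems (2) with an *ideal* LS problem that uses the exact matrix. Let $\nu^2=1+\|x\|^2$, $\sigma=\varsigma\nu/\sqrt m$ and $w=f-Ex$. Then $w=\sigma g$, where $g$ is standard Gaussian and independent of $x$. Put

$$b_0=Ax+w,\qquad R(I)=\|P_I^\perp b_0\|^2,$$

and let $y^I$ be the LS fit of $b_0$ on $A_I$. The minimizer $I_0$ of $R$ is almost surely unique. We write

$$y=y^{I_0},\qquad r=b_0-Ay,\qquad e=A^\top r,\qquad y_{\min}=\min_{i\in I_0}|y_i|.$$

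Let $\mathcal G$ be the set of pairs $(x,g)$ such that:

- $s/2\le\|x\|^2\le2s$ and $\|g\|^2\le2m$;
- for all $j$, the $j$-th smallest $|x_i|$, $i\in S$, is at least $j/(\omega s)$;
- $\|(P_{I\cup S}-P_{I\cap S})g\|^2\le C|I\setminus S|\,\ell$ for all supports $I$.

There are at most $n^{2d}$ supports with $|I\setminus S|=d$, and for them the last projection has rank $2d$. With (3), this shows that $\mathcal G$ holds whp. On $\mathcal G$ we have $\sigma\asymp\bar\sigma$.

### 2.2. Technical results

The first lemma is the usual comparison of residuals from best subset selection, as in [8, 10].

**Lemma 1.** *On $\mathcal G$, for every support $I$, with $M=S\setminus I$ and $d=|M|$,*

$$R(I)-R(S)\ge c\|x_M\|^2-C\sigma^2d\ell,\qquad \|y^I-y^S\|^2\le C\|x_M\|^2+C\sigma^2d\ell. \tag{8}$$

*If $d>d_0$, the terms $C\sigma^2d\ell$ can be omitted. For $I=I_0$ we have $d\le d_0$ and $\|x_M\|^2+\|y-y^S\|^2\le C\sigma^2d\ell$.*

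*Proof:* Put $a=P_I^\perp A_Mx_M$. By (5), $\|a\|\asymp\|x_M\|$. We have

$$R(I)-R(S)=\|a\|^2+2\langle a,w\rangle+\|P_Sw\|^2-\|P_Iw\|^2,\qquad A(y^I-y^S)=-a+(P_I-P_S)w.$$

Both expressions depend on $w$ only through $(P_{I\cup S}-P_{I\cap S})w$, which gives (8). Moreover, $\|x_M\|^2\ge d^3/(3\omega^2s^2)$. Hence $\sigma^2d\ell\le CC_0^{-2}\|x_M\|^2$ if $d>d_0$. The last claim follows from $R(I_0)\le R(S)$. ■

Next we show that $I_0$ leads every competitor by a margin proportional to the energy that the competitor discards. Define

$$(\varepsilon,\gamma)=\Big(\frac1{\omega d_0\ell},\ \bar\sigma\Big)\ \text{ if }d_0\ge1,\qquad(\varepsilon,\gamma)=\Big(1,\ \frac1{\omega s}\Big)\ \text{ if }d_0<1.$$

In both cases $\varepsilon\gamma\ge c/(\omega^2s\ell^{3/2})$. By (6) and (7),

$$\varsigma+\varsigma^2\sqrt\ell/\gamma=o(\varepsilon). \tag{9}$$

**Lemma 2.** *Whp we have $y_{\min}\ge c\gamma$, $\|e\|_\infty\le\alpha_2y_{\min}$ and*

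$$R(I')-R(I_0)\ge c\,\varepsilon\,\|y_{I_0\setminus I'}\|^2\quad\text{for all supports }I'. \tag{10}$$

*Proof:* Exchange $i\in I_0$ with $j\notin I_0$, and use in (4) the vector with the two nonzero elements $\Delta_i=-y_i$ and $\Delta_j=e_j/\alpha_2$. The optimality of $I_0$ gives $|e_j|\le\alpha_2|y_i|$.

If $d_0<1$, Lemma 1 gives $I_0=S$ and (10), because $\|y_D\|\le\|y^{I'}-y^S\|$. Replacing one index $i\in S$ increases $R$ by at least $cx_i^2$ and by at most $\alpha_2y_i^2$. Hence $y_{\min}\ge c\gamma$.

Assume from now on that $d_0\ge1$. Fix a support $J$ disjoint from $S$. Whp,

$$\|A_J^\top P_S^\perp w\|^2\ge\alpha_1\|(P_{S\cup J}-P_S)w\|^2\ge c\sigma^2s.$$

On the other hand, $\|r-P_S^\perp w\|^2\le C\sigma^2d_0\ell=o(\sigma^2s)$. Hence $\|e\|_\infty\ge c\sigma$, and so $y_{\min}\ge c\gamma$. We prove (10) in three steps.

*Step 1: a map that creates a margin.* Let $R_0=C_1\bar\sigma\sqrt{d_0\ell}$, with $C_1$ large. By (7) and the definition of $d_0$,

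$$R_0\sqrt{d_0\ell}\to0,\qquad sR_0\le Cd_0^{3/2}. \tag{11}$$

Split $S$ into $L=\{i:|x_i|>R_0\}$ and $K=S\setminus L$. Let $I$ minimize $R$ among the supports containing $L$. On $\mathcal G$, Lemma 1 gives $I=I_0$. Put $z=b_0/\sigma$ and $\Pi=P_I-P_L$. The rank of $\Pi$ is $|K|$.

Let $\chi$ clip each coordinate to $[-R_0,R_0]$. Define $\Psi(x,g)=(x',g')$ by

$$x'=x+\varepsilon\chi(x),\qquad g'=g+\varepsilon'v,\qquad v=\Pi z-P_L^\perp Ax/\sigma,\qquad 1+\varepsilon'=(1+\varepsilon)\frac{\sigma}{\sigma'},$$

where $\sigma'$ is the value of $\sigma$ at $x'$. Since $\|x'-x\|\le\varepsilon R_0\sqrt s$, on $\mathcal G$ we have $\varepsilon/2\le\varepsilon'\le\varepsilon$. As $x'_K=(1+\varepsilon)x_K$, the vector $z'=Ax'/\sigma'+g'$ satisfies

$$P_L^\perp z'=P_L^\perp z+\varepsilon'\Pi z.$$

So, $\Psi$ multiplies $\Pi z$ by $1+\varepsilon'$ and leaves $r_z=P_I^\perp z$ unchanged.

For $I'\supset L$ put $a=P_{I'}^\perp\Pi z$. The gap between $I'$ and $I$ is

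$$\Gamma=\|P_{I'}^\perp z\|^2-\|r_z\|^2=\|a\|^2+2\langle a,r_z\rangle-\|P_{I'}r_z\|^2\ge0.$$

At the image point it becomes

$$(1+\varepsilon')\Gamma+\varepsilon'(1+\varepsilon')\|a\|^2+\varepsilon'\|P_{I'}r_z\|^2 .$$

Thus $I$ remains the best support containing $L$. Let $y'$ be the new LS fit on $I$. The distance from $Ay'$ to $\mathrm{Im}A_{I'}$ is $\sigma'(1+\varepsilon')\|a\|$, and by (5) it is at least $\sqrt{\alpha_1}\|y'_D\|$. Therefore, at the image point, $I$ has the margin in (10) over every $I'\supset L$.

*Step 2: the image has probability tending to one.* Outside a null set, $\Psi$ is injective on $\mathcal G$. Indeed, $x'$ determines $x$ and $L$, and then the image point determines $I$. For fixed $x$ and $I$, the map $g\mapsto g'$ is affine with linear part $1+\varepsilon'\Pi$.

The Jacobian matrix of $\Psi$ is block triangular. Hence $\mathbb P(\Psi(\mathcal G))=\mathbb E[e^Q;\mathcal G]$, where

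$$Q=|K|\log(1+\varepsilon)-\varepsilon\langle x,\chi(x)\rangle-\frac{\varepsilon^2}2\|\chi(x)\|^2+|K|\log(1+\varepsilon')-\varepsilon'\langle g,v\rangle-\frac{\varepsilon'^2}2\|v\|^2.$$

By (11), $\mathbb E|K|$ and $\|\chi(x)\|^2$ are $O(d_0^{3/2})$. The variable $|K|-\langle x,\chi(x)\rangle$ has mean zero, by Gaussian integration by parts, and its variance is $O(sR_0)$. Next,

$$v=(P_S-P_L)g+(P_I-P_S)z.$$

Given $x$, the squared norm of the first term is $\chi^2_{|K|}$. On $\mathcal G$, the second term has squared norm $O(d_0\ell)$ and lies in the range of $P_{I\cup S}-P_{I\cap S}$. Consequently,

$$\langle g,v\rangle=|K|+O_P(d_0\ell),\qquad\|v\|^2=O_P(d_0^{3/2}+d_0\ell).$$

The terms of order $\varepsilon|K|$ cancel, and $Q=O_P(\varepsilon d_0\ell)=o_P(1)$. So, $\mathbb P(\Psi(\mathcal G))\to1$.

*Step 3: the other competitors.* Take a point $(x',g')\in\Psi(\mathcal G)\cap\mathcal G$, and evaluate all quantities there. A support $I'\not\supset L$ misses a coefficient larger than $R_0$. For large $C_1$, Lemma 1 gives

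$$R(I')-R(S)\ge c\|x'_{S\setminus I'}\|^2.$$

Hence $I=I_0$. The same lemma gives $\|y_D\|\le\|y-y^{I'}\|\le C\|x'_{S\setminus I'}\|$. So (10) holds for these supports too. ■

We now estimate the effect of replacing the ideal problem by $F_\lambda$. Let $\tilde y$ minimize $F_\lambda$ on $I_0$, and put $\tilde e=-\nabla F_\lambda(\tilde y)/2$, $\tilde H=\hat A^\top\hat A-\lambda$ and $H=A^\top A$.

**Lemma 3.** *Whp, for all $\lambda\in[0,3\varsigma^2]$ and all $2s$-sparse $\Delta$,*

$$|\Delta^\top(\tilde H-H)\Delta|\le C\varsigma\|\Delta\|^2,\qquad\|\tilde y-y\|_\infty+\|\tilde e-e\|_\infty\le C\varsigma^2\sqrt\ell.$$

*Proof:* By (5) and a union bound, whp $\|E\Delta\|\le C\varsigma\|\Delta\|$ for all $2s$-sparse $\Delta$. This gives the first claim.

Write $I=I_0$ and $h=y-x$. On $\mathcal G$, the norms of $w$, $r$ and $h$ are $O(\varsigma\sqrt s)$. Since $\hat b-\hat Ay=r-Eh$, we have

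$$-\nabla F_\lambda(y)/2=e+q,\qquad q=E^\top r-\hat A^\top Eh+\lambda y,\qquad\|q_I\|\le C\varsigma^2\sqrt s.$$

Therefore $(\tilde y-y)_I=\tilde H_{II}^{-1}q_I$, and $\tilde e_j-e_j=q_j-\tilde H_{jI}\tilde H_{II}^{-1}q_I$ for $j\notin I$. Replacing $\tilde H$ by $H$ changes these $n$ numbers by $O(\varsigma^3\sqrt s)=o(\varsigma^2)$. After the replacement they have the form $\langle\psi_j,q\rangle$, where the vectors $\psi_j$ are $(s+1)$-sparse, have bounded norm and are determined by $I$.

Gaussian conditioning gives $E=E'-wx^\top/\nu^2$. Given $(x,w)$, the rows of $E'$ are independent centered Gaussian vectors with covariance at most $\varsigma^2/m$. Up to $O(\varsigma^3\sqrt s)$,

$$\langle\psi_j,q\rangle=\langle E'\psi_j,r\rangle-\langle A\psi_j,E'h\rangle+\frac{\langle A\psi_j,w\rangle\langle x,h\rangle}{\nu^2}+\Big(\lambda-\frac{\langle w,r\rangle}{\nu^2}\Big)\langle\psi_j,x\rangle.$$

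The first two terms are conditionally Gaussian with standard deviation $O(\varsigma^2)$. Whp they are $O(\varsigma^2\sqrt\ell)$ for all $j$.

For the third term, a union bound over $j$ and over the supports with $|I\setminus S|\le d_0$ gives $|\langle A\psi_j,w\rangle|\le C\sigma\sqrt{(1+d_0)\ell}$. With $d=|I\setminus S|$, Lemma 1 gives

$$\langle x,h\rangle=\sigma\langle x_S,A_S^+g\rangle+\langle x,y-y^S\rangle=O_P\big(\sigma\sqrt{s(1+d\ell)}\big).$$

By (7), $(1+d_0)(1+d\ell)=o(s)$. So the third term is $o_P(\varsigma^2\sqrt\ell)$, uniformly in $j$.

The coefficient of the last term is $O(\varsigma^2)$. It remains to prove that $\max_j|\langle\psi_j,x\rangle|\le C\sqrt\ell$ whp. If $d_0<1$, then $I=S$ and this is a Gaussian tail bound. Otherwise we use the sets $K$ and $L$ from Lemma 2.

The signs of $x_K$ are independent. Hoeffding's inequality, with a union bound over $j$ and over the supports with $|I\setminus S|\le d_0$, shows that $K$ contributes $O(R_0\sqrt{d_0\ell})=o(1)$.

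For $L$, note that the best support containing $L$, which equals $I_0$ on $\mathcal G$, is a function of $(L,x_K,\nu,g)$. Condition on these variables and on the unordered magnitudes of $x_L$. Then $x_L$ is a uniformly random signed permutation of a fixed vector, and whp the average of $e^{x_i^2/4}$ over $L$ is bounded. The coordinates of a random permutation are negatively associated [16]. In particular, the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of the means. Thus, for any fixed $\psi$,

$$\mathbb E\,e^{\langle\psi_L,x_L\rangle}=\mathbb E\prod_{i\in L}\cosh(\psi_i|x_i|)\le\prod_{i\in L}\mathbb E\cosh(\psi_i|x_i|)\le e^{C\|\psi\|^2}.$$

A union bound over $j$ concludes the proof. ■

### 2.3. Main result

**Theorem 4.** *Let $A$ satisfy (5), let $x$, $E$, $f$ be Gaussian as in Section 1, and let $\mathrm{SNR}/(s\log^2n)\to\infty$. Then whp the two problems (2) have unique optimal supports and*

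$$I_{LS}=I_{TLS}.$$

*If also $\mathrm{SNR}=o(s^3/m)$, then whp this common support differs from $S$ and has at least $c\,s\bar\sigma/\ell$ wrong indices.*

*Proof:* We show that $I_0$ is the unique minimizer of $F_\lambda$ for every $\lambda\in[0,3\varsigma^2]$. This is enough, since the optimal TLS value is at most $\|w\|^2/\nu^2\le2\varsigma^2$.

Suppose that $F_\lambda(I')\le F_\lambda(I_0)$ for some $I'\ne I_0$. We have $\|y_D\|\ge\sqrt{|D|}\,y_{\min}$ and $|N|=|D|$. By Lemmas 2 and 3 and by (9), there is $\eta=o(\varepsilon)$, $\eta\ge\varsigma$, such that

$$\|\tilde y_D-y_D\|+\|\tilde e_N-e_N\|\le\eta\|y_D\|,\qquad\|\tilde e_N\|\le C\|y_D\|.$$

By (4), some $\Delta$ with $\Delta_D=-\tilde y_D$ satisfies $\Delta^\top\tilde H\Delta\le2\tilde e_N^\top\Delta_N$. It follows that $\|\Delta\|\le C\|y_D\|$. Replace $\Delta_D$ by $-y_D$ and use the resulting vector in (4) for the ideal problem. We obtain

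$$R(I')-R(I_0)\le C\eta\|y_D\|^2,$$

which contradicts (10).

Assume now that $\mathrm{SNR}=o(s^3/m)$, that is, $s\bar\sigma\to\infty$. Then $d_0\ge1$ and $y_{\min}\ge c_1\bar\sigma$ for a constant $c_1$. On $S$ we have $y^S=x+\sigma A_S^+g$. Whp at least half of the elements of $A_S^+g$ are bounded by a constant, and $\sigma/\bar\sigma\to1$ in probability. Conditioning on $g$ and counting binomially, we find whp at least $cs\bar\sigma$ indices $i\in S$ with $|y_i^S|\le c_1\bar\sigma/2$.

Each of these indices is either outside $I_0$ or has $|y_i-y^S_i|\ge c_1\bar\sigma/2$. With $d=|I_0\setminus S|$, Lemma 1 gives $cs\bar\sigma\le d+Cd\ell$. ■

When $m$, $n$ and $s$ are proportional, the two solutions thus share a wrong support in the whole range $s\log^2s\ll\mathrm{SNR}\ll s^2$.

## 3. The probability of agreement for Gaussian dictionaries

### 3.1. Assumptions and definitions

Now $A$ has independent $N(0,1/m)$ entries and is independent of $x,E,f$. In place of (5) and (6) we assume that, for a fixed $\delta\in(0,1)$,

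$$2s\le n\le s^{1/\delta},\qquad m\ge s\ell^5,\qquad\mathrm{SNR}\ge s^\delta. \tag{12}$$

Define

$$t=\sqrt{2\log\frac n{\max(1,s\bar\sigma)}},\qquad k=\sqrt{\frac2\pi}\,s\bar\sigma t,\qquad\kappa=kt\varsigma=\sqrt{\frac2\pi}\,\frac{t^2s^{3/2}}{\sqrt m\;\mathrm{SNR}}. \tag{13}$$

In units of the noise, $t$ will be the selection threshold and $k$ the number of wrong indices. The scores near the threshold will be spaced by about $1/(kt)$, and passing from LS to TLS will move each of them by about $\varsigma$.

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the density, distribution function and tail of $\zeta\sim N(0,1)$. Put

$$p(\kappa)=\int_{\mathbb R}\big[\varphi(u)+\kappa\,\Phi(u)\bar\Phi(u)\big]\,e^{-\kappa\,\mathbb E|\zeta-u|}\,du. \tag{14}$$

This function is continuous, $p(0)=1$, and $p(\kappa)\le(1+\kappa/\sqrt\pi)e^{-\kappa\sqrt{2/\pi}}$.

The auxiliary parameters are redefined as

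$$\bar k=\max(k,1),\quad\omega=\log\ell,\quad d_0=C_0\omega\bar k,\quad\varepsilon=\frac\omega{\sqrt s}+\frac{d_0}s,\quad\rho=\varsigma+\frac1{\bar kt},\quad c_*=\sqrt{1-\frac sm}.$$

By (12), $t\asymp\sqrt\ell$ and $d_0\le s^{1-c}$. Each of $\bar\sigma$, $\sqrt{\ell/m}$ and $d_0\ell/m$ is at most $\varepsilon$. Also $k^2\le\kappa s\ell^{-5/2}$, which gives

$$\varepsilon d_0\ell=o(1+\kappa),\qquad(\varepsilon+\varsigma^2)\,t=o(\rho). \tag{15}$$

Passing to subsequences, we may assume that $k$ and $\kappa$ converge in $[0,\infty]$.

Regressing $A$ on $\hat A$ shows that a scalar multiple of $\hat b$ equals

$$z=B\theta+g,\qquad B=\frac{\hat A}{\sqrt{1+\varsigma^2}},\qquad\theta=\frac{\sqrt m\,x}{\varsigma\sqrt{1+\varsigma^2+\|x\|^2}}.$$

Here $B$, $g$, $x$ are independent, $B$ has $N(0,1/m)$ entries, and $g$ is standard Gaussian. From now on, the projections refer to $B$ and $F_\lambda(y)=\|z-By\|^2-\lambda\|y\|^2$. The TLS value of $I$, divided by $1+\varsigma^2$, is

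$$\lambda_I=\min_{\mathrm{supp}\,y\subset I}\frac{\|z-By\|^2}{\vartheta+\|y\|^2},\qquad\vartheta=(1+\varsigma^2)^2\frac{\|\theta\|^2}{\|x\|^2}.$$

Let $y$ minimize $F_\lambda$ on $I$. The *scores* of $I$ are the numbers $c_*y_j$ for $j\in I$ and $[B^\top(z-By)]_j/c_*$ for $j\notin I$. We denote them by $\xi_j$ when $\lambda=0$ and by $\tilde\xi_j$ when $\lambda=\lambda_I$. We also put

$$T=I\cap S,\qquad J=I\setminus S,\qquad M=S\setminus I,\qquad O=(I\cup S)^c.$$

A support $I$ is *admissible* if $|J|\le d_0$ and

$$\big|\|x\|^2-s\big|\le\omega\sqrt s,\qquad\|\theta_M\|^2+\|\xi_J\|^2\le Cd_0\ell,\qquad\max_{j\notin I}|\xi_j|\le\min\Big\{Ct,\ (1+C\varepsilon)\min_{i\in I}|\xi_i|\Big\}.$$

Finally, the *reference model* consists of the independent variables

$$Y_j\sim N(0,c_*^2/\bar\sigma^2)\ \ (j\in S),\qquad Y_j,\ \zeta_j\sim N(0,1)\ \ (j\notin S).$$

The set of indices of the $s$ largest $|Y_j|$ is denoted $\mathrm{top}(Y)$.

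### 3.2. Technical results

**Lemma 5.** *Whp, $I_{LS}$ is admissible and the following holds. Let $|I\setminus S|\le d_0$ and $0\le\lambda\le2\varsigma^2$, and let $\xi^\lambda$ be the corresponding scores of $I$. Then, for every support $I'$,*

$$\Big|F_\lambda(I')-F_\lambda(I)-\|\xi^\lambda_D\|^2+\|\xi^\lambda_N\|^2\Big|\le\mu\big(\|\xi^\lambda_D\|^2+\|\xi^\lambda_N\|^2\big), \tag{16}$$

*where $\mu=C\min\{(\varepsilon+\varsigma^2)|D|,\ 1/\ell\}$.*

*Proof:* Whp all Gram matrices of $2s$ columns of $B$ are within $C\sqrt{s\ell/m}\le C/\ell^2$ of the identity.

Put $d=|D|$, $U=I\cap I'$, $V=D\cup N$ and $S'=S\setminus V$. A union bound over $V$ gives

$$\|B_V^\top P_{S'}^\perp B_V-c_*^2\|\le C\sqrt{d\ell/m}.$$

The matrix $P_U-P_{S'}$ is the difference of the projections $P_U-P_{U\cap S'}$ and $P_{S'}-P_{U\cap S'}$. They have rank at most $d_0$ and are independent of $B_V$. A union bound over the $e^{C(d+d_0)\ell}$ pairs $(I,I')$ gives

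$$\|B_V^\top(P_U-P_{S'})B_V\|\le C(d+d_0)\ell/m.$$

Eliminating $\Delta_U$ in (4) leaves a quadratic form in $\Delta_V$ with matrix $B_V^\top P_U^\perp B_V+O(\lambda)=c_*^2+O(\mu)$. Minimizing over $\Delta_N$ gives (16).

The proof of Lemma 1 applies to $z=B\theta+g$. For $I_{LS}$ it gives $|J|\le d_0$ and $\|\theta_M\|^2+\|\xi_J\|^2\le C|J|\ell$. By (16) with $\lambda=0$ and $|D|=1$, in which case the term $\varsigma^2$ in $\mu$ is not needed, we get $\max_{j\notin I}|\xi_j|\le(1+C\varepsilon)\min_{i\in I}|\xi_i|$. If $J\ne\emptyset$, this is $O(t)$. If $J=\emptyset$, the bound $Ct$ is a Gaussian tail bound for $B^\top P_S^\perp g$. ■

The next lemma transfers the scores of the random support $I_{LS}$ to the reference model.

**Lemma 6.** *On an extension of the probability space there are a pair $(Y^*,\zeta^*)$ and an event $\mathcal A$ with $\mathbb P(\mathcal A)\to1$ such that, uniformly over Borel sets $\mathcal B$,*

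$$\mathbb P\big(\mathcal A,\ (Y^*,\zeta^*)\in\mathcal B\big)\le e^{o(1+\kappa)}\,\mathbb P\big((Y,\zeta)\in\mathcal B\big). \tag{17}$$

*On $\mathcal A$ we have $I_{LS}=\mathrm{top}(Y^*)$ and $\lambda_{I_{LS}}\le2\varsigma^2$, and the TLS scores of $I_{LS}$ satisfy*

$$|\tilde\xi_j-Y_j^*-\varsigma\zeta_j^*|\le o(\rho)\big(1+|\zeta^*_j|+|Y_j^*|/t\big),\qquad j\notin S. \tag{18}$$

*If $\kappa=O(1)$, they also satisfy*

$$|\tilde\xi_j-Y^*_j|\le C\varsigma t+o(\rho)\big(1+|Y_j^*|/t\big),\qquad j\in S. \tag{19}$$

*The terms $o(\rho)$ are deterministic and do not depend on $j$.*

*Proof:* In Steps 1–4, $I$ is a fixed support with $d=|J|\le d_0$. We do not condition on its optimality.

*Step 1: the LS scores outside $M$.* Let $G=B_I^\top B_I$, let $u\in\mathbb R^I$ be the LS fit of $z$, and let $r$ be its residual. Put $\tilde g=g+B_M\theta_M$ and $\tau=1+\|\theta_M\|^2/m$. Given $x$, the vector $\tilde g$ is $N(0,\tau)$ and is independent of $B_I$ and $B_O$. We have

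$$h:=u-\theta_I=B_I^+\tilde g,\qquad r=P_I^\perp\tilde g.$$

Define

$$q_1=\frac{m\|B_Ih\|^2}{\|h\|^2},\qquad q_2=\frac{\|r\|^2}\tau,\qquad Z=\sqrt{\frac{q_1}{\tau m}}\,h,\qquad X_O=\frac{\sqrt m}{\|r\|}B_O^\top r.$$

We can write $h=\sqrt\tau\,G^{-1/2}g_0$, with $g_0$ standard Gaussian and independent of $G$. For a fixed unit vector $a$, the variable $m/(a^\top G^{-1}a)$ is $\chi^2_{m-s+1}$ [17, Section 3.2]. Together with rotation invariance, this shows that $q_1\sim\chi^2_{m-s+1}$, $q_2\sim\chi^2_{m-s}$, $Z$, $X_O$ and $x$ are independent, and that $Z$ and $X_O$ are standard Gaussian. Put

$$X_J=Z_J,\qquad X_T=\frac{c_*}{\bar\sigma}\|x_T\|\frac{u_T}{\|u_T\|},\qquad\varepsilon_I=\varepsilon+\Big|\frac{q_1}{m-s}-1\Big|+\Big|\frac{q_2}{m-s}-1\Big|.$$

*Step 2: the TLS scores outside $S$.* With $\lambda=\lambda_I$, the TLS fit is $u+v$, where $v=\lambda(G-\lambda)^{-1}u$. Since $B_Iv\perp r$, the vector

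$$\zeta_O=-\sqrt m\,B_O^\top B_Iv/\|B_Iv\|$$

is standard Gaussian and is independent of the variables from Step 1.

Let $\mathcal V=\mathrm{span}(\theta_I,h)$. Rotate the rows of $B_I$ by an orthogonal map that fixes $\mathcal V$ pointwise. This preserves the conditional law of $B_I$ given all the variables above, and it rotates $v$. So the direction of $P_{\mathcal V}^\perp v$ is conditionally uniform. Multiply this direction by an independent $\chi_{s-2}$ variable and add an independent standard Gaussian vector of $\mathcal V$. The result $\zeta_I$ is standard Gaussian and is independent of the previous variables. We retain its part $\zeta_J$.

Similarly, rotating $x_T$ and the rows of $B_T$ together rotates $u_T$. It leaves $\|x_T\|$, $x_M$, $q_1$, $q_2$, $X_J$, $X_O$, $\zeta_J$ and $\zeta_O$ unchanged. Hence $(X_{M^c},\zeta_{S^c})$ has exactly the reference law and is independent of $(x_M,q_1,q_2)$.

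Put $w=(G-1)\theta_I$. Let $\mathcal E_I$ be the event that:

- $\varepsilon_I\le1/\ell$ and $\|G-1\|\le C\sqrt{s/m}$;
- $\|Z\|^2$, $\|\zeta_I\|^2$ and $m\|w\|^2/\|\theta_I\|^2$ are all $(1+O(1/\ell))s$;
- the cosine between $\theta_I$ and $h$, and the cosines between either of them and $w$ or $\zeta_I$, are $O(1/\ell)$.

Since $h\sim N(0,\tau G^{-1})$ given $x$ and $B_I$, the standard tail bounds give $\mathbb P(\mathcal E_I^c)\le e^{-cs/\ell^2}$.

Suppose that $I$ is admissible and that $\mathcal E_I$ holds. Then $\tau=1+O(\varepsilon)$, $\theta=(1+O(\varepsilon))x/\bar\sigma$ and $\|h\|\le C\bar\sigma\|\theta_T\|$. Therefore

$$\xi_j=(1+O(\varepsilon_I))X_j,\qquad j\notin M. \tag{20}$$

Moreover, $\|r\|^2\sim m$ and $\|u\|^2\sim m/\varsigma^2$. Using $u$ in the definition of $\lambda_I$ gives $\lambda\le(1+o(1))\varsigma^2$. Then $\|v\|=o(\|u\|)$, which gives the matching lower bound. So $\lambda\sim\varsigma^2$ and $\|B_Iv\|\sim\varsigma\sqrt m$. Next,

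$$v':=v-\frac\lambda{1-\lambda}u=-\frac\lambda{1-\lambda}(G-\lambda)^{-1}(G-1)u=-\lambda w+O(\varsigma\sqrt s/\ell),$$

where the error is in norm and $\lambda\|w\|\sim\varsigma\sqrt s$.

By the construction of $\zeta_I$ and the cosine bounds, $v'$ equals $(1+o(1))\varsigma\zeta_I$ plus a vector of $\mathcal V$ with norm $O(\varsigma\sqrt s/\ell)$. The coefficient of $h$ in that vector is $O(\varsigma/\ell)$. On $J$ we have $\theta=0$ and $h=u$. Combining this with the definition of $\zeta_O$, we get

$$\tilde\xi_j=(1+O(\varsigma/\ell))\,\xi_j+(1+o(1))\,\varsigma\zeta_j,\qquad j\notin S. \tag{21}$$

*Step 3: the scores on $M$.* Put $X_M=\xi_M=B_M^\top r/c_*$. Condition on $x$, $\tilde g$, $B_I$, $B_O$ and the auxiliary variables. Then $B_M$ is Gaussian with mean $\tilde g\theta_M^\top/(m\tau)$, and its rows are independent with covariance $m^{-1}(1-\theta_M\theta_M^\top/(m\tau))$. Hence

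$$B_M^\top r\sim N\Big(\frac{q_2}m\theta_M,\ \frac{q_2}m\Big(\tau-\frac{\theta_M\theta_M^\top}m\Big)\Big). \tag{22}$$

We integrate this density over $x_M$, with $\|x_T\|$ fixed, on the region where $|\|x\|^2-s|\le\omega\sqrt s$ and $\|\theta_M\|^2\le Cd_0\ell$. There the injective map $x_M\mapsto\theta_M$ has Jacobian $\bar\sigma^{-d}e^{O(\varepsilon d)}$. So the density of $\theta_M$ is at most $(\bar\sigma/\sqrt{2\pi})^de^{C\varepsilon d}$.

The covariance in (22) lies between $q_2/m$ and $(1+C\varepsilon)q_2/m$. Replacing it by the latter value costs a factor $e^{C\varepsilon d}$, and the integral over $\theta_M$ of the resulting density is $(m/q_2)^d$. Thus, given $(X_{M^c},\zeta_{S^c},q_1,q_2)$ with $\varepsilon_I\le1/\ell$, the law of $X_M$ restricted to the above region has density at most

$$\Big(\frac{\bar\sigma}{c_*\sqrt{2\pi}}\Big)^de^{C\varepsilon_Id}.$$

For $\|X_M\|_\infty\le Ct$, this is at most $e^{C\varepsilon_Id_0\ell}$ times the reference density.

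*Step 4: making $I$ the top set.* Define

$$Y_j^I=X_j+C_2\varepsilon_It\,\mathrm{sign}(X_j)\ \ (j\in I),\qquad Y^I_j=X_j\ \ (j\notin I).$$

For large $C_2$, admissibility and (20) imply $\mathrm{top}(Y^I)=I$. Given $q_1$ and $q_2$, this map is injective and preserves volume. We have $\|X_J\|_1\le Cd_0t$ and $\bar\sigma^2\|X_T\|_1\le Cs\bar\sigma\le Cd_0$. So the map lowers the reference density by a factor of at most $e^{C\varepsilon_Id_0\ell}$. With Steps 2 and 3, this gives

$$\mathbb P\big(I\text{ admissible},\ \mathcal E_I,\ (Y^I,\zeta_{S^c})\in\mathcal B\mid q_1,q_2\big)\le e^{C\varepsilon_Id_0\ell}\ \mathbb P\big(\mathrm{top}(Y)=I,\ (Y,\zeta)\in\mathcal B\big). \tag{23}$$

*Step 5: summing over $I$.* There are at most $e^{Cd_0\ell}$ supports to consider, and $d_0\ell=o(s/\ell^2)$. So all the events $\mathcal E_I$ hold whp.

The events $\{\mathrm{top}(Y)=I\}$ are disjoint, and the law of $(q_1,q_2)$ does not depend on $I$. For $0\le a\le1$ we have $\mathbb P(\varepsilon_I>\varepsilon+a)\le Ce^{-cma^2}$. Also $d_0\ell=o(m\varepsilon)$. By (23), the probability that some admissible $I$ satisfies $\mathcal E_I$ and $\varepsilon_I>2\varepsilon$ is therefore at most

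$$\mathbb E\big[e^{C\varepsilon_Id_0\ell};\ 2\varepsilon<\varepsilon_I\le1\big]\le Ce^{-cm\varepsilon^2}\to0.$$

Let $(Y^*,\zeta^*)$ be the pair constructed for $I=I_{LS}$. Let $\mathcal A$ be the event that this $I$ is admissible, $\mathcal E_I$ holds and $\varepsilon_I\le2\varepsilon$. Summing (23) and using (15) gives (17). Relations (15), (20) and (21) give (18).

*Step 6: proof of (19).* Fix $I$ again. Condition on $u_T$ and on all the variables that are invariant under the rotations of $\mathbb R^T$ used in Step 2. The component of $v'_T$ orthogonal to $u_T$ has uniform direction and norm $O(\varsigma\sqrt s)$. The other component is $O(\varsigma^2)u_T$. So, except with conditional probability $1/n$,

$$|v_i|\le C\varsigma^2|u_i|+C\varsigma t\quad\text{for all }i\in T.$$

On $M$ we have $\|\theta_M\|_\infty\le Ct$, unless some coordinate in (22) deviates from its mean by a large multiple of $t$. Restricting the integral in Step 3 to such deviations gains a factor $1/n$ in (23).

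Under the conditioning of Step 3, the vector $B_M^\top B_Iv$ is independent of $B_M^\top r$. Its mean is $O(\varsigma)\theta_M$ and its covariance is $O(\varsigma^2)$. So, if $\|\theta_M\|_\infty\le Ct$, its elements are $O(\varsigma t)$ except with conditional probability $1/n$.

By (23), the three exceptions summed over $I$ have probability at most $3e^{o(1+\kappa)}/n$. When $\kappa=O(1)$, we remove them from $\mathcal A$ and obtain (19). ■

It remains to study the reference model. Call a vector $\tilde\xi$ *compatible* if it satisfies (18), and also (19) when $\kappa=O(1)$, with $(Y,\zeta)$ in place of $(Y^*,\zeta^*)$. Let $a_0$ be the largest $|\tilde\xi_j|$ outside $\mathrm{top}(Y)$, and let $a_1\le\dots\le a_s$ be the values of $|\tilde\xi_j|$ on $\mathrm{top}(Y)$. We say that $\tilde\xi$ is

- *$c$-separated* if $a_0\le3t$ and $a_l\ge a_0+c\rho l$ for all $l\ge1$;
- *$c$-inverted* if $a_1\le3t$ and $a_0\ge a_1+c\rho$.

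**Lemma 7.** *Let $W=|\mathrm{top}(Y)\setminus S|$ and fix $\eta>0$. The following hold for large $s$.*

*(a) If $k=O(1)$, then $\mathbb P(W=0)=e^{-k}+o(1)$. If $k\to\infty$, then $\mathbb P(|W/k-1|>\eta)\le e^{-c_\eta k}$.*

*(b) If $\kappa\to\infty$, all compatible vectors are 1-inverted with probability at least $1-e^{-c\kappa}$.*

*(c) If $\kappa=O(1)$, all compatible vectors are $c_\eta$-separated with probability at least $p(\kappa)-\eta$, and all are $c_\eta$-inverted with probability at least $1-p(\kappa)-\eta$.*

*Proof:* (a) Let $\Theta$ be the $(s+1)$-th largest $|Y_j|$, and put

$$N_+(u)=\#\{j\notin S:|Y_j|>u\},\qquad N_-(u)=\#\{j\in S:|Y_j|\le u\}.$$

These counts are binomial. Their means are $2(n-s)\bar\Phi(u)$ and, for $u\le2t$, $(1+o(1))ku/t$. Also $W=N_+(\Theta)=N_-(\Theta)$.

If $k\to\infty$, take $\eta<1$ and choose $u_\pm$ with $\mathbb EN_+(u_\pm)=(1\mp\eta)k$. Then $u_\pm\sim t$. Binomial tails show that $u_-<\Theta<u_+$ and $|W/k-1|\le\eta$, except with probability $e^{-c_\eta k}$.

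If $k=O(1)$, choose $u_\pm$ with $\mathbb EN_+(u_\pm)=\ell^{\mp1}$. Again $u_\pm\sim t$, and whp $u_-<\Theta\le u_+$ and $W=N_-(t)$. This proves (a).

For the other two parts, condition on $\Theta$, on the index attaining it and on $\mathrm{top}(Y)$. The remaining $|Y_j|$ are independent, with their laws truncated at $\Theta$. We call the sum of the densities of a group of them its *intensity*. From the estimates above and $\varphi(u)\sim u\bar\Phi(u)$, we get the following facts.

- The total intensity above $\Theta$ is uniformly $O_P(\bar kt)$.
- If $k\to\infty$, the indices outside $S$ have intensity $(1+o_P(1))kt$ at distance $o(1/t)$ from $\Theta$, on both sides. This intensity is at least $ckt$, except with probability $e^{-ck}$.
- If $k\to\infty$, the indices in $S$ have intensity $O_P(k/t)$.

When $k\to\infty$, the same facts hold for the $s$-th largest value. They show that the index attaining $\Theta$ is whp outside $S$. Below we replace $\zeta_j$ by $\mathrm{sign}(Y_j)\zeta_j$, which does not change its law.

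(b) Note that $\varsigma=o(1/t)$, $\kappa=o(k)$ and $\rho\sim\varsigma$. Except with probability $e^{-c\kappa}$, there are $i,j\notin S$ with

$$|Y_i|\in(\Theta,\Theta+\varsigma),\quad\zeta_i\in[-3,-2],\qquad|Y_j|\in(\Theta-\varsigma,\Theta),\quad\zeta_j\in[2,3].$$

By (18), $|\tilde\xi_j|-|\tilde\xi_i|\ge(2-o(1))\varsigma$ and $|\tilde\xi_i|\le3t$.

(c) Now $\rho\asymp1/(\bar kt)$. Give index $j$ the position $\pi_j=\bar kt(|Y_j|-\Theta)$ and the new position $\bar kt(|\tilde\xi_j|-\Theta)$. By (3), except with arbitrarily small probability,

$$\text{the }l\text{-th positive position is at least }c_\eta l\text{ for all }l. \tag{24}$$

Whp $\max|\zeta_j|\le Ct$. If $k\le s^{\delta/4}$, then $\bar kt^2\varsigma\to0$, so every index moves by $o(1+|\pi_j|)$. Separation follows from (24), and $p(\kappa)\to1$.

Let now $k>s^{\delta/4}$. Every index moves by at most $Ct+o(|\pi_j|)$, and an index outside $S$ by at most $C(1+|\zeta_j|)+o(|\pi_j|)$. In the range $|\pi_j|\le t^{3/2}$, the indices outside $S$ have intensity $1+o_P(1)$. Whp no index of $S$ lies in this range, since their intensity is $O_P(t^{-2})$. So, if $L$ is a large constant, then with probability arbitrarily close to one no index with $|\pi_j|>L$ moves by more than $|\pi_j|/2$.

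On bounded intervals, the positions converge in law to a unit Poisson process with an extra point at 0, and the new positions are $\pi_j+\kappa\zeta_j+o(1)$. Hence $\bar kt(a_1-a_0)$ converges in law, uniformly over the compatible vectors, to

$$\Gamma=\min_{\pi_j>0}(\pi_j+\kappa\zeta_j)-\max_{\pi_j\le0}(\pi_j+\kappa\zeta_j),$$

computed for the limiting process and the limit of $\kappa$. This variable has no atom at zero.

A negative value bounded away from zero gives inversion. A positive value bounded away from zero gives the separation inequality for bounded $l$. For large $l$, separation follows from (24), because the distant indices keep half of their positions and $\bar kt(a_0-\Theta)=O_P(1)$.

It remains to compute $\mathbb P(\Gamma>0)$. It is 1 for $\kappa=0$. For $\kappa>0$, the minimum and the maximum are independent, and

$$\mathbb P(\min>\kappa u)=e^{-\kappa\mathbb E(u-\zeta)_+},\qquad\mathbb P(\max\le\kappa u)=\Phi(u)\,e^{-\kappa\mathbb E(\zeta-u)_+}.$$

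Integrating the first expression against the derivative of the second gives (14). ■

### 3.3. Main result

**Theorem 8.** *Let $A$ have independent $N(0,1/m)$ entries, let $x$, $E$, $f$ be Gaussian as in Section 1, and assume (12). With $k$, $\kappa$ and $p$ given by (13) and (14),*

$$\mathbb P(I_{LS}=I_{TLS})=p(\kappa)+o(1),\qquad\mathbb P(I_{LS}=S)=e^{-k}+o(1).$$

*If $k\to\infty$, then $|I_{LS}\setminus S|/k\to1$ in probability.*

*Proof:* We work on the events of Lemmas 5 and 6, and apply (16) with $I=I_{LS}$ and $\lambda=\lambda_I$. By (15), $\mu=o(\rho|D|/t)$. Also $\mu=o(1)$.

If the TLS scores of $I$ are $c$-separated, then every $I'\ne I$ has

$$\|\tilde\xi_D\|\ge\sqrt{|D|}\,\big(a_0+c\rho|D|/2\big),\qquad\|\tilde\xi_N\|\le\sqrt{|D|}\,a_0,\qquad a_0\le3t.$$

So $F_\lambda(I')>F_\lambda(I)$, and $I$ is the unique TLS support.

If the scores are $c$-inverted, exchanging the indices that attain $a_1$ and $a_0$ decreases $F_\lambda$. Then $I$ is not TLS optimal.

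If $\kappa\to\infty$, Lemma 7(b) and (17) bound the probability of agreement by $o(1)+e^{o(\kappa)-c\kappa}=o(1)$.

If $\kappa=O(1)$, the factor in (17) tends to one. Lemma 7(c) then bounds the probability of agreement by $p(\kappa)+\eta+o(1)$, and that of disagreement by $1-p(\kappa)+\eta+o(1)$. Since $\eta$ is arbitrary, the first formula follows.

The other two claims follow in the same way from Lemma 7(a), since $\kappa=o(k)$. ■

### 3.4. Comments

*The two thresholds.* The transitions $\kappa\asymp1$ and $k\asymp1$ occur at

$$\mathrm{SNR}_{\rm agree}\asymp\frac{s^{3/2}\log n}{\sqrt m},\qquad\mathrm{SNR}_{\rm recover}\asymp\frac{s^3\log n}m.$$

If $m\le s^{3-\delta}$, both lie in the range covered by Theorem 8, with a smaller $\delta$ in (12). The ratio of their values in decibels then tends to $1/2$. Just above the first threshold, the two solutions make the same errors, and the number of these errors is almost of order $s^{3/4}m^{-1/4}$.

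*Optimality of Theorem 4.* Take $n=s^2$, $m=\lceil s\ell^5\rceil$ and $\mathrm{SNR}=s/\ell^2$. Then $\kappa\asymp\sqrt\ell\to\infty$. A Gaussian matrix of this size satisfies (5) whp with $\alpha_1=1/2$ and $\alpha_2=2$. By averaging, there are deterministic dictionaries satisfying (5) for which the supports differ whp. So $s\log^2n$ cannot be replaced by $s/\log^3n$ in Theorem 4.

*The earlier condition.* The condition in [2, Theorem 4] implies that the norm of the LS residual is at most a constant times the ratio between the smallest coefficient and the norm of the solution. In our model these are of order $\varsigma\sqrt s$ and, at high SNR, $s^{-3/2}$. This gives the order $s^4$ quoted in the introduction.

*The earlier experiments.* For small $\kappa$, (14) gives $p(\kappa)=1-\kappa/\sqrt\pi+O(\kappa^2)$. Table 1 compares this expression with the 20 dB row of [2, Table 1]. Those dimensions are far outside (12), and that experiment imposed a small lower bound on the coefficients, so the comparison is only an illustration.

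Table 1: Number of agreements out of 100, for $m=20$, SNR = 20 dB and $s=2,3,4,5$.

| | $n=40$ | $n=60$ |
|---|---|---|
| Exhaustive search [2] | 98, 100, 97, 94 | 100, 96, 91, 92 |
| $100(1-\kappa/\sqrt\pi)$ | 98, 96, 94, 92 | 98, 96, 93, 91 |

## 4. Conclusions

With Gaussian coefficients and noise, the sparse LS and TLS solutions can have exactly the same support long before that support is correct. For the dictionaries satisfying (5), it suffices that $\mathrm{SNR}\gg s\log^2n$, and this is optimal over the class up to logarithms. For Gaussian dictionaries satisfying (12), the probability of agreement is asymptotically the explicit function (14). In that setting, this determines when solving standard TLS on the optimal LS support gives the exact sparse TLS solution.

The results concern the exact minimizers of (2), not the output of a particular greedy algorithm. When $m$ is proportional to $s$, we have proved only the sufficient condition, and the limit law in that regime remains open.
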